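# SPURIOUS MODES OF DIRICHLET PROCESS POSTERIORS AND GAUSS QUADRATURE

Claude

*Autonomous unpublished manuscript*

We ask where the modes of a Dirichlet process posterior come from when a distribution on $[0,1]$ is observed through $n$ binomial counts with $l$ trials each. The base density is assumed bounded, and continuous and positive on $(0,1)$. Suppose first that the mean of the true distribution tends to an interior point, its standard deviation $\sigma$ tends to 0, and its standardized moments tend to those of a law with infinite support. If $l\ge 2k+2$, $n\sigma^{4k-2}\to\infty$ and $n\sigma^{4k+2}\to0$, the standardized posterior collapses onto the $k$-point Gauss quadrature rule of that law. This holds whether the prior weight $c$ is fixed, fitted by maximum likelihood or given a gamma prior. Suppose next that $c$ and $l\ge2$ are fixed and that the truth is a fixed law with infinite support. Then the posterior mean density is unbounded as $n\to\infty$ exactly when $l$ is odd and $c\le1$. In that case it has spikes at the Gauss nodes, of height of order $n^{(1-c)/2}$, or $\log n$ if $c=1$. For the tack data, the two-point rule has nodes 0.506 and 0.785, close to the modes reported by Liu (1996).

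*AMS subject classifications.* Primary 62G05; secondary 62G20, 44A60.

*Key words and phrases.* Dirichlet process, empirical Bayes, Gauss quadrature, Hankel determinant, multimodality.

## 1. Introduction.

Hierarchical models are often used to learn the shape of a population whose members are measured with noise. Under a Dirichlet process prior [Ferguson (1973)], it is customary to plot the posterior mean of the population distribution and to read its modes as subpopulations. This paper concerns modes that the prior itself creates. The model is the following:

1. Given $\zeta_1,\dots,\zeta_n$, the counts $y_i\sim\mathrm{Bin}(l,\zeta_i)$ are independent.
2. Given $F$, the $\zeta_i$ are iid with distribution $F$.
3. $F\sim\mathscr D(cH)$, where $c>0$ and $H$ has a bounded density $h$ that is continuous and positive on $(0,1)$.

Thus $H$ may be Beta$(a,b)$ with $a,b\ge1$. We write $\Pi_c$ for the prior and $g_n$ for the density of $\mathscr E(F\mid\mathbf y)$.

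Liu (1996) applied this model to the thumbtack data of Beckett and Diaconis (1994) and found, unexpectedly, that $g_n$ is bimodal. The feature was present at the maximum likelihood value of $c$. It recurred, always near 0.52 and 0.79, in Bayesian fits with various finite numbers of atoms. Liu mentioned the two people who flicked the tacks as a possible cause, and called for theory relating the modes to the numbers of atoms and clusters. Would the same modes have appeared if the population were unimodal, and can their number and positions be predicted?

We answer both questions in two asymptotic settings. The *$k$-point Gauss rule* of a distribution is the unique distribution with $k$ atoms and the same first $2k-1$ moments. When the population has small spread, the posterior replaces it by its Gauss rule, and $k$ rises by one each time $n\sigma^{4k+2}$ passes from 0 to $\infty$, as long as $l$ is large enough. In particular, when $n\sigma^6\to\infty$ and $n\sigma^{10}\to0$, a symmetric population is reported as two tight groups, one standard deviation on either side of its mean. For a fixed population, the Gauss nodes reappear as spikes of $g_n$ when $l$ is odd and $c\le1$, even if the truth is $H$ itself.

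Gauss quadrature is familiar as a deliberate way of estimating finite mixtures [Lindsay (1989), Wu and Yang (2020)], and $n^{-1/(4k-2)}$ is the minimax rate for $k$ components [Heinrich and Kahn (2018)]. Miller and Harrison (2014) showed that the posterior number of Dirichlet process clusters is inconsistent for a finite mixture. The closest result to ours is that of Ascolani (2026), which parallels Rousseau and Mengersen (2011). For location kernels and a fixed truth with $K$ atoms, he proved that the posterior puts all but $n^{-1/2+o(1)}$ of the mass on $K$ atoms that match the true ones. Here the truth may be continuous, and the atoms on which the posterior settles are absent from it. For partially identified models, the limiting posterior is known to be a conditioned prior [e.g., Moon and Schorfheide (2012)]. Our second result finds the singularities that this conditioning produces. Ford, Patterson and Bravington (2015) looked for spurious modes in a small simulation of a mark–recapture model and found none.

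Section 2 gives a formula for the joint law of the moments of a Dirichlet process. Section 3 contains the two main theorems and an extension to normal observations. Section 4 returns to the tack data. The longer proofs are in the Appendix.

## 2. Some results on the moments of a Dirichlet process.

Let $m_j(G)=\int x^j\,dG$, and let $m(G)$ be the vector of these moments, starting with $m_0$. For $s=(s_0,s_1,\dots)$, put
$$M_r(s)=(s_{i+j})_{0\le i,j<r},\qquad D_r=\det M_r,\qquad D_0=1,\qquad \omega_r=D_r/D_{r-1}.$$
We write $D_r(G)$ for $D_r(m(G))$. The following facts are classical [Szegő (1975), Karlin and Studden (1966)].

(a) If $M_r(s)$ is positive definite, exactly one measure on $\mathbb R$ with at most $r$ atoms has moments $s_0,\dots,s_{2r-1}$. This Gauss rule has $r$ atoms and depends smoothly on $s$. Its nodes are the eigenvalues of $M_r(s)^{-1}(s_{i+j+1})_{0\le i,j<r}$.

(b) $\omega_r(G)$ is the minimum of $\int q^2dG$ over monic polynomials $q$ of degree $r-1$. The zeros of the minimizer lie in the convex hull of the support of $G$.

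(c) If $Q=\sum_{i\le r}w_i\delta_{x_i}$, then $D_r(Q)=\prod_iw_i\prod_{i<j}(x_i-x_j)^2$, and the map $(w,x)\mapsto(m_0,\dots,m_{2r-1})$ has absolute Jacobian $D_r(Q)^2/\prod_i w_i$. For discrete $G$, $D_r(G)=\sum_SD_r(G|_S)$, the sum being over sets $S$ of $r$ atoms.

Moments may be taken about any point, since recentering is a linear map of determinant 1 that preserves $D_r$. The letters $C$ and $\kappa$ denote positive constants whose values may change.

Given $F\sim\Pi_c$, select a set $S$ of $r$ atoms with probability
$$D_r(F|_S)^2/Z(F),\qquad\text{where } Z(F)=\sum_SD_r(F|_S)^2 .$$
This is a squared version of the volume sampling of Deshpande, Rademacher, Vempala and Wang (2006). The square is chosen to cancel the Jacobian in (c). Write $F=Q+\varepsilon F'$, where $Q=F|_S$ and $F'$ is a probability measure. We keep the notation $\Pi_c$ for the joint law.

For a discrete $F'$, let $N=N(F')$ be the least size of a set $T$ of atoms such that $\int q^2dF'\le2\int_Tq^2dF'$ for all polynomials $q$ of degree less than $r$.

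**THEOREM 1 (Selection).** *For measurable $\Phi\ge0$,*
$$\mathscr E\,\Phi(Q,\varepsilon,F')=c^r\int dm\int_0^1\varepsilon^{c-1}d\varepsilon\int\Pi_c(dF')\,\mathbf 1_{\mathscr A}\,\frac{\Phi(Q,\varepsilon,F')\prod_{i\le r}h(x_i)}{Z(Q+\varepsilon F')}.\tag{1}$$
*On the right, $m=(1,m_1,\dots,m_{2r-1})$, and $\mathscr A$ is the event that $m-\varepsilon m(F')$ has an $r$-point Gauss rule $Q$ with nodes $x_i\in(0,1)$. Moreover, for $F=Q+\varepsilon F'$,*
$$4^{-r}(N+r)^{-r}D_r(F)^2\le Z(F)\le D_r(F)^2.\tag{2}$$

PROOF. List the atoms in size-biased order, and let $R_j=1-w_1-\dots-w_j$. By stick-breaking [Sethuraman (1994)], the first $r$ weights have density $c^rR_r^{c-1}/\prod_{j\le r}R_{j-1}$. Their locations are iid from $H$, and the normalized remainder is an independent draw from $\Pi_c$. Given $F$, a specified $r$-tuple of atoms comes first with probability $\prod_{j\le r} w_j/R_{j-1}$. On dividing, we see that sets of $r$ atoms occur with intensity
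$$c^r\varepsilon^{c-1}\prod_{i\le r}h(x_i)\,dx_i\,\frac{dw_i}{w_i}\;\Pi_c(dF'),\qquad x_1<\dots<x_r,$$
which is Watterson's (1976) formula. Multiply by the selection probability, and note from (c) that $D_r(Q)^2\prod dx_i\,dw_i/w_i=dm(Q)$. For fixed $F'$, the change from $m(Q)$ to $\varepsilon=1-m_0(Q)$ and $m=m(Q)+\varepsilon m(F')$ has absolute Jacobian 1. This gives (1).

The upper bound in (2) follows from (c). For the lower bound, $M_r(F)\le2M_r(F|_{S\cup T})$ as quadratic forms. Hence (c) and the Cauchy–Schwarz inequality give $D_r(F)\le2^r(N+r)^{r/2}Z(F)^{1/2}$. □

We shall use the identity of Cifarelli and Regazzini (1990): for bounded measurable $f\ge0$ and $t>0$,
$$\mathscr E\Big(t+\int f\,dF\Big)^{-c}=\exp\Big\{-c\int\log(t+f)\,dH\Big\}.\tag{3}$$
It extends to $t=0$ by monotone convergence.

**LEMMA 1 (Remainder).** *Fix $r$ and $\bar c$. There are $C,\theta>0$ with the following property. Let $c\le\bar c$ and $F'\sim\Pi_c$. Let $q$ be monic, of degree $d\in\{1,\dots,r\}$, with all zeros in $[0,1]$. Then $Y=\int q^2dF'\le1$ satisfies*
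$$\mathscr E\{(N+r)^rY^{-c};\,Y\le t\}\le Ct^\theta,\qquad t>0.$$

PROOF. Fix $r$ disjoint nondegenerate closed intervals $I_i\subset(0,1)$. By Lagrange interpolation, $\sup_{[0,1]}P^2\le C_0\sum_i P(x_i)^2$ whenever $x_i\in I_i$ and $P$ has degree less than $r$. Cut the stick-breaking sequence into blocks of length $r$. Call a block good if, for each $i$, its $i$th location lies in $I_i$ and its $i$th stick fraction is at least $C_0/(C_0+1)$. The mass left after a good block is at most $1/C_0$ times each weight in the block. So the atoms up to the end of that block can serve as $T$. Blocks are good independently, with probability at least $(C_0+1)^{-r\bar c}\prod_i H(I_i)$. Thus every moment of $N$ is bounded uniformly in $c\le\bar c$.

Let $\gamma=1/(4d)$, and let $z_i$ be the zeros of $q$. The arithmetic–geometric mean inequality gives $|q(x)|^{-2\gamma}\le d^{-1}\sum_i|x-z_i|^{-1/2}$. Since $h$ is bounded, $\int\log(1+t/q^2)\,dH\le Ct^\gamma$, and in particular $-\int\log q^2dH\le C$. By (3),
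$$(1-2^{-c})\,\mathscr E(Y^{-c};Y\le t)\le\mathscr E\{Y^{-c}-(t+Y)^{-c}\}\le Cc\,t^\gamma .$$
Therefore $\mathscr E(Y^{-c};Y\le t)\le Ct^\gamma$. Summing over dyadic ranges of $Y$ gives $\mathscr E(Y^{-c-\gamma/2};Y\le t)\le Ct^{\gamma/2}$. Hölder's inequality with exponent $1+\gamma/(2\bar c)$ completes the proof. □

Let $\mathscr C_l$ be the closed cone of vectors $(m_0(G),\dots,m_l(G))$, where $G$ is a finite measure on $[0,1]$. By (1), $(m_1,\dots,m_l)$ has a density $p$ under $\Pi_c$. We extend $p$ to vectors $s=(s_0,\dots,s_l)$ as a homogeneous function of degree $c-1-l$. For three special families of base measures, the moments can be described exactly through random Jacobi matrices [Nakano, Trinh and Trinh (2026)]. The next bounds hold for every $H$ considered here.

**THEOREM 2 (Moment density).** *Fix $c$ and $r\ge2$. There is a version of $p$ that vanishes outside the interior of $\mathscr C_l$ and satisfies*
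$$p(s)\le C\,\frac{\omega_r(s)^c}{D_r(s)^2}\quad(l=2r-1),\qquad p(s)\le C\,\frac{\omega_r(s)^{c-1}}{D_{r-1}(s)^2}\quad(l=2r-2).\tag{4}$$
*Let $l=2r-1$ and fix $[x_-,x_+]\subset(0,1)$. Suppose that $s-\varepsilon m(F')$ has a Gauss rule with nodes in $[x_-,x_+]$ for all $\varepsilon\le\varepsilon_0$ and all probability measures $F'$ on $[0,1]$. Then*
$$p(s)\ge\kappa\,\varepsilon_0^c/D_r(s)^2.\tag{5}$$

PROOF. For $l=2r-1$, define $p(s)$ as $c^r$ times the inner two integrals in (1), with $\Phi=1$, $m=s$ and $0<\varepsilon<\infty$. This is homogeneous of degree $c-2r$, and (5) follows from (2). Let $q$ be the minimizer in (b) for $s$. On $\mathscr A$ we have $\varepsilon\int q^2dF'\le\omega_r(s)$. Integrating over $\varepsilon$ and applying (2) and Lemma 1 gives the first bound in (4).

For $l=2r-2$, integrate out $s_{2r-1}$. It ranges over an interval of length at most $\omega_r(s)$, because $0\le\int xq^2dG\le\omega_r(G)$. □

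## 3. Modes of the posterior.

Suppose that the $\zeta_i$ are in fact drawn from $F_n$. Put $\rho_n=n^{-1/2}$ and
$$|F-F_n|=\max_{1\le j\le l}|m_j(F)-m_j(F_n)|,\qquad A_\rho=\{F:|F-F_n|\le\rho\}.$$
Let $f_F$ be the probability function of a count, let $\hat f$ be the vector of observed relative frequencies, and let $L(F)=\prod_if_F(y_i)/\hat f(y_i)\le1$.

In both settings below, $f_{F_n}$ is bounded away from 0. Also $\|\hat f-f_{F_n}\|_2\le K\rho_n$ with probability at least $1-K^{-2}$. We argue on this event, with $K$ arbitrary but fixed, and let the constants depend on $K$. Now $-n^{-1}\log L$ is a Kullback–Leibler divergence, and $f_F$ and $(m_0,\dots,m_l)$ determine each other linearly. So Pinsker's inequality and the $\chi^2$ bound give, for fixed $R$ and large $n$,
$$L(F)\le Ce^{-\kappa n|F-F_n|^2}\ \text{ for all }F,\qquad L(F)\ge\kappa\ \text{ on }A_{R\rho_n}.\tag{6}$$
By conjugacy,
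$$g_n(x)=h(x)\,\frac{\int L\,d\mathscr D(cH+\delta_x)}{\int L\,d\mathscr D(cH)}.\tag{7}$$
The numerator is a polynomial in $x$, so $g_n$ is continuous on $(0,1)$. This remains true if $c$ has a prior.

### 3.1. *Populations with small spread.*

Let $F_n$ have mean $\mu_n\to\mu\in(0,1)$ and standard deviation $\sigma=\sigma_n\to0$. Write $G^*$ for the image of $G$ under $x\mapsto(x-\mu_n)/\sigma$. Fix $k\ge1$, and assume that
$$m_j(F_n^*)\to\nu_j,\qquad j\le2k+2,\tag{8}$$
where the $\nu_j$ are the finite moments of a law $\nu$ with infinite support. Let $\Gamma_k$ be the $k$-point Gauss rule of $\nu$, with nodes $z_1,\dots,z_k$.

**THEOREM 3 (Collapse onto the Gauss rule).** *Assume (8), $l\ge2k+2$ and*
$$n\sigma^{4k-2}\to\infty,\qquad n\sigma^{4k+2}\to0.$$
*Let $c$ be fixed, or have a fixed gamma prior, or be replaced by any $\hat c$ at which its marginal likelihood is at least half the supremum. Then, for every $\tau>0$, the posterior probability that the Lévy distance from $F^*$ to $\Gamma_k$ exceeds $\tau$ tends to 0 in probability.*

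*Consequently, $\mathscr E(F^*\mid\mathbf y)\to\Gamma_k$ weakly in probability. With probability tending to 1, $g_n$ has a local maximum at $\mu_n+\sigma\{z_i+o(1)\}$ for each $i\le k$.*

For example, let $F_n$ be a Beta distribution with mean $\mu$ and vanishing variance. It is unimodal, and $\nu$ is standard normal. For $k=1,2,3$, the posterior concentrates at
$$\mu;\qquad \mu\pm\sigma;\qquad \mu\ \text{ and }\ \mu\pm\sqrt3\,\sigma .$$
The thresholds are sharp when $l\ge2k+4$ and (8) holds to order $2k+4$, since the theorem then gives different limits on the two sides of $n\sigma^{4k+2}\asymp1$.

The intuition is that the data resolve the $j$th moment when $\sigma^j\gg\rho_n$, while each atom placed within $O(\sigma)$ of $\mu_n$ costs a prior factor of order $\sigma$. The posterior therefore matches the resolved moments with as few atoms as it can. Once moment $2k$ is resolved, one more atom is needed, but it does not at once produce a new mode. Until moment $2k+1$ is resolved as well, that atom lies far away and has vanishing weight.

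The proof rests on the following estimates. Here, and in the proof of Theorem 3, unstandardized moments are taken about $\mu_n$. Define
$$V_r(\rho,c)=c^{r-1}\rho^{2r-1+c}\sigma^{-2r(r-1)}.$$
The factor $\rho^{2r-1+c}$ also appears in Ascolani's (2026) lower bound on the marginal likelihood at a fixed $r$-atom truth.

**PROPOSITION 1 (Prior mass).** *Assume (8) and $l\ge2k+2$. Let $r\in\{k,k+1\}$ and fix $\bar c$. There are $\eta,B>0$ such that, for large $n$, uniformly in $c\le\bar c$, $\sigma^{2r}\le\rho\le\eta\sigma^{2r-2}$, $T\ge1$ and $u>0$:*

(i) $\Pi_c(A_{B\rho})\ge\kappa V_r(\rho,c)$;

(ii) $\Pi_c(A_\rho)\le CV_r(\rho,c)$;

(iii) $\Pi_c(A_\rho,\ \varepsilon>T\rho)\le CT^{-\theta}V_r(\rho,c)$;

(iv) $\Pi_c(A_\rho,\ |m_{2r-1}(Q)|\le u)\le C(u/\rho)V_r(\rho,c)$.

PROOF. Suppose that $|s_j-m_j(F_n)|\le2\rho$ for $j\le2r-2$. Then the corresponding standardized moments are within $2\eta+o(1)$ of the $\nu_j$. For small $\eta$, their Hankel matrix is uniformly positive definite, and $D_r(s)\asymp\sigma^{r(r-1)}$.

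Let $Y=m_{2r}(F')$. On $A_\rho$ we have $\varepsilon Y\le m_{2r}(F)\le C\rho$. In (1), $m$ is confined to a cube of volume $(2\rho)^{2r-1}$, and the integral over $\varepsilon$ is at most $(C\rho/Y)^c/c$. Thus (ii) follows from (2) and Lemma 1. So does (iii), since $\varepsilon>T\rho$ forces $Y\le C/T$. For (iv), integrate first over $m_{2r-1}$, which is now confined to an interval of length $2u$.

For (i), restrict (1) to $\varepsilon\le\rho$ and $|m_j-m_j(F_n)|\le\rho$ for $j\le2r-1$. By the first paragraph and (a), the Gauss rule $Q$ of $s=m-\varepsilon m(F')$ exists. Its standardized nodes are at most $C(1+\rho/\sigma^{2r-1})$ in absolute value, so
$$\max_i|x_i-\mu_n|\le C(\sigma+\rho/\sigma^{2r-2})\le C(\sigma+\eta).$$
For small $\eta$, the nodes lie in a fixed interval on which $h\ge\kappa$. Also,
$$m_{2r}(F)\le\varepsilon+s_{2r-2}\max_i|x_i-\mu_n|^2\le\rho+C(\sigma^{2r}+\rho^2/\sigma^{2r-2})\le C\rho .$$
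For both $F$ and $F_n$, every higher moment is bounded in absolute value by the moment of order $2r$. Hence $F\in A_{B\rho}$, and the upper bound in (2) gives (i). □

The phenomenon is not special to binomial data.

**PROPOSITION 2 (Normal observations).** *For fixed $c$, Theorem 3 remains true when $y_i\sim N(\zeta_i,1)$, with the condition on $l$ omitted.*

### 3.2. *A fixed population.*

Now let $F_n=F_0$ for all $n$. For $0\le t\le2$, put
$$\varphi_c(t)=\int_t^3u^{c-2}\,du .$$
As $t\to0$, this has order $t^{c-1}$, $\log(1/t)$ or 1, according as $c<1$, $c=1$ or $c>1$. We write $U_n(x)\asymp_PW_n(x)$ if the suprema over $0<x<1$ of $U_n/W_n$ and of $W_n/U_n$ are bounded in probability.

**THEOREM 4 (Spikes).** *Fix $c>0$, $l\ge2$ and a distribution $F_0$ on $[0,1]$ with infinite support.*

(a) *If $l=2k-1$, and $d(x)$ is the distance from $x$ to the nearest node of the $k$-point Gauss rule of $F_0$, then*
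$$g_n(x)\asymp_Ph(x)\,\varphi_c\big(d(x)+n^{-1/2}\big).$$

(b) *If $l$ is even, then $g_n(x)\asymp_Ph(x)$.*

Thus, for odd $l$ and $c\le1$, the density $g_n$ is bounded away from the nodes, while at each node it grows like $n^{(1-c)/2}$, or like $\log n$ if $c=1$. The smoothness of $F_0$ plays no role. With $H$ uniform, $c=1$ and nine trials per unit, even a uniform population produces five spikes, at the Gauss–Legendre points of $[0,1]$. With eight or ten trials, $g_n$ stays bounded.

## 4. The tack data.

The data have $n=320$ and $l=9$. In Table 1 of Liu (1996), the values $0,1,\dots,9$ occur with frequencies
$$0,\ 3,\ 13,\ 18,\ 48,\ 47,\ 67,\ 54,\ 51,\ 19 .$$
The unbiased estimates of the first three moments of $F$ about 0 are $1869/2880$, $10152/23040$ and $50172/161280$. They correspond to mean $\hat\mu=0.649$, standard deviation $\hat\sigma=0.140$ and skewness $\hat\gamma=-0.052$.

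The $\chi^2$ divergence of $f_F$ from $\mathrm{Bin}(l,\mu)$ is $\sum_{j\ge1}\binom lj m_j^2/\{\mu(1-\mu)\}^j$, with moments taken about $\mu$. A natural finite-sample version of $\sqrt n\,\sigma^j$ is therefore
$$\Big\{n\binom lj\Big\}^{1/2}\Big\{\frac{\hat\sigma^2}{\hat\mu(1-\hat\mu)}\Big\}^{j/2}.$$
This equals 4.1 for $j=3$ and 0.43 for $j=5$, which points to $k=2$ in Theorem 3. The nodes of the two-point rule are
$$\hat\mu+\tfrac12\hat\sigma\Big(\hat\gamma\pm\sqrt{\hat\gamma^2+4}\Big)=0.506\ \text{ and }\ 0.785 .$$
Liu reports modes near 0.52 and 0.79 for finite-atom fits, which he describes as resembling his Dirichlet process curves for $c=0.1$ and $c=1$.

The unimodal Beta$(6.94,3.76)$ distribution has the same mean and variance and fits the counts well. With the cells 0 and 1 pooled, Pearson's statistic is 7.1 on 6 degrees of freedom.

REMARK. This comparison is an illustration, since Theorem 3 is asymptotic and does not cover finite-atom priors. Nor does it show that the tacks form a unimodal population. It does show that two modes at about these positions are what the theorem predicts from the first three moments alone, whatever the true shape. It also shows that fitting $c$, or averaging over it, need not remove such modes.

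## APPENDIX

PROOF OF THEOREM 3. Let $\mathscr B$ be the set on which the Lévy distance exceeds $\tau$. Put
$$J(c)=\int L\,d\Pi_c,\qquad J_{\mathscr B}(c)=\int_{\mathscr B}L\,d\Pi_c,\qquad \lambda=\log n,\qquad c_n=1/\lambda .$$
The hypotheses say that $\sigma^{2k+1}\ll\rho_n\ll\sigma^{2k-1}$. In particular, $\sigma$ is smaller than a negative power of $n$. By (6), $L\le Ce^{-\kappa\lambda^2}$ outside $A_{\lambda\rho_n}$, and this is smaller than every power of $n$.

*Step 1: A criterion.* Consider a nonrandom sequence $F=Q+\varepsilon F'$ such that $m_j(Q^*)\to\nu_j$ for $0\le j\le2k-1$. We claim that $F^*\to\Gamma_k$ weakly in each of two situations:

(A) $Q$ has $k$ atoms.

(B) $Q$ has $k+1$ atoms, $m_{2k}(Q^*)$ is bounded, and $|m_{2k+1}(Q^*)|\to\infty$.

Since $\varepsilon\to0$, it is enough to consider $Q^*$. Situation (A) is covered by fact (a). In situation (B), the sequence $Q^*$ is tight, and the moments up to order $2k-1$ pass to any weak limit. Since $|m_{2k+1}(Q^*)|$ is at most $m_{2k}(Q^*)$ times the largest absolute node, some node escapes to infinity. Every weak limit therefore has at most $k$ atoms, and by (a) it is $\Gamma_k$.

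*Step 2: Bounds for bounded $c$.* Fix $\bar c\ge(2k+2)(k+3)$, and at least as large as $c$ if $c$ is fixed. We find a function $\Lambda(c)$ such that, uniformly in $0<c\le\bar c$,
$$J(c)\ge\kappa\Lambda(c),\qquad J_{\mathscr B}(c)=o(1)\,\Lambda(c\vee c_n).\tag{9}$$
In each case $\Lambda(c)$ will be $c^{k-1}\rho_n^c$ or $c^k\rho_n^c$, times a factor free of $c$. It will be bounded below by a power of $n$ on $[c_n,\bar c]$, and by $n^{-k-2}$ on $[1,2]$. Because $\rho_n^{c_n}=e^{-1/2}$, we have $V_r(\rho_n,c)\le CV_r(\rho_n,c\vee c_n)$. By passing to subsequences, we may treat three cases separately.

*Case 1: $\rho_n\ge\sigma^{2k}$.* Take $r=k$ and $\Lambda(c)=V_k(\rho_n,c)$. Proposition 1 applies for $\rho_n\le\rho\le2\lambda\rho_n$. Part (i) and (6) give the first half of (9).

For the second half, cover $A_{\lambda\rho_n}$ by $A_{\rho_n}$ and the shells $A_{2^i\rho_n}\setminus A_{2^{i-1}\rho_n}$ with $2^i\le2\lambda$. By (6) and (ii), the $i$th shell contributes at most $Ce^{-\kappa4^i}2^{i(2r-1+\bar c)}\Lambda(c)$, which is summable in $i$. So it suffices to prove, for each fixed $R\ge1$, that
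$$\Pi_c(\mathscr B\cap A_{R\rho_n})=o(1)\,\Lambda(c)\quad\text{uniformly in }c\le\bar c.\tag{10}$$
Choose $T_n\to\infty$ with $T_n\rho_n/\sigma^{2k-1}\to0$. On $A_{R\rho_n}\cap\{\varepsilon\le T_nR\rho_n\}$, the moments of $Q^*$ up to order $2k-1$ converge uniformly to the $\nu_j$. By (A), this event misses $\mathscr B$ for large $n$. Now (iii) gives (10).

*Case 2: $\rho_n\le\sigma^{2k}/\lambda^2$.* Take $r=k+1$ and $\Lambda(c)=V_{k+1}(\rho_n,c)$. Proposition 1 applies over the same range of $\rho$, and again only (10) needs proof. Choose $u_n$ with $\sigma^{2k+1}\ll u_n\ll\rho_n$. On
$$A_{R\rho_n}\cap\{\varepsilon\le\lambda R\rho_n\}\cap\{|m_{2k+1}(Q)|>u_n\},$$
the moments of $Q^*$ up to order $2k$ converge uniformly to the $\nu_j$, and $|m_{2k+1}(Q^*)|\to\infty$ uniformly. By (B), this event misses $\mathscr B$ for large $n$. Parts (iii) and (iv) give (10).

*Case 3: $\sigma^{2k}/\lambda^2<\rho_n<\sigma^{2k}$.* Apply (i) with $r=k+1$ and $\rho=\rho_n/\lambda$. Since $V_{k+1}(\rho,c)=c(\rho/\sigma^{2k})^2V_k(\rho,c)$, the first half of (9) holds with
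$$\Lambda(c)=\lambda^{-A}\,c\,V_k(\rho_n,c),\qquad A=2k+5+\bar c .$$
For the second half, take $r=k$, $\rho=\lambda^2\rho_n$ and $T=\sigma^{-1/2}$. Then $T\rho/\sigma^{2k-1}\to0$, so by (A) the event $A_\rho\cap\{\varepsilon\le T\rho\}$ misses $\mathscr B$ for large $n$. By (iii),
$$J_{\mathscr B}(c)\le C\sigma^{\theta/2}\lambda^{2A}V_k(\rho_n,c)+Ce^{-\kappa\lambda^2}\le C\sigma^{\theta/2}\lambda^{3A+1}\Lambda(c\vee c_n)+Ce^{-\kappa\lambda^2}.$$
This proves (9).

*Step 3: The three treatments of $c$.* For fixed $c$, (9) gives $J_{\mathscr B}(c)/J(c)\to0$.

On $A_{\lambda\rho_n}$ we have $m_2(F)\le t_n=n^{-1/(2k+2)}$ for large $n$. Markov's inequality and (3) give $\Pi_c\{m_2(F)\le t_n\}\le(Ct_n)^c$, with $C$ free of $c$. Hence
$$\sup_{c\ge\bar c}J(c)=O(n^{-k-3}),\qquad\text{whereas}\qquad \inf_{1\le c\le2}J(c)\ge\kappa n^{-k-2}.$$
It follows that $\hat c\le\bar c$ for large $n$. Then (9) gives $J_{\mathscr B}(\hat c)=o(1)\sup_cJ(c)=o(1)J(\hat c)$.

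A gamma prior $\pi$ satisfies $\pi(0,c_n)\le C\pi(c_n,2c_n)$, and $\Lambda(c)\asymp\Lambda(c_n)$ on $[c_n,2c_n]$. Therefore
$$\int_0^{\bar c}\Lambda(c\vee c_n)\,d\pi\le C\int_0^{\bar c}\Lambda(c)\,d\pi .$$
With (9) and the bound for $c\ge\bar c$, this yields $\int J_{\mathscr B}\,d\pi=o(1)\int J\,d\pi$.

*Step 4: Modes.* Integrating bounded continuous functions shows that $\mathscr E(F^*\mid\mathbf y)\to\Gamma_k$. For small $\tau$, the mass it gives to $[z_i-\tau,z_i+\tau]$ has a positive limit, while the masses of the two adjoining intervals of length $\tau$ tend to 0. So, with probability tending to 1, the density is larger at some point of the middle interval than at some point of each adjoining one. By continuity, it has a local maximum within $2\tau$ of $z_i$. □

PROOF OF PROPOSITION 2. Define $|F-F_n|$ using $2k+2$ moments, and let $L(F)$ be the likelihood ratio of $F$ to $F_n$. Proposition 1 concerns only the prior, so we need only substitutes for (6). We use the testing method of Ghosal, Ghosh and van der Vaart (2000).

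Let $\phi$ be the normal density with variance 1 and the mean of $F$. Jensen's inequality gives $f_F\ge e^{-1/2}\phi$. The Hermite expansion, as in Wu and Yang (2020), gives
$$\int(f_F-f_{F_n})^2/\phi=\sum_j\Delta_j^2/j!,$$
where $\Delta_j$ is the difference of the $j$th moments about that mean. On $A_{R\rho_n}$, all moments about $\mu_n$ differ by $O(\rho_n)$, since those of order above $2k+2$ are dominated by $m_{2k+2}$. Thus $|\Delta_j|\le C2^j\rho_n$, and the Kullback–Leibler divergence from $f_{F_n}$ to $f_F$ is $O(1/n)$. Consequently $|\log L(F)|$ has bounded expectation, uniformly on $A_{R\rho_n}$. By the inequalities of Jensen and Markov, for any nonrandom $E\subset A_{R\rho_n}$, we have $\int_EL\,d\Pi_c\ge\kappa\Pi_c(E)$ with probability as near 1 as desired, provided $\kappa$ is small.

Hermite polynomials in $y_i-\mu_n$ estimate the $m_j(F)$ without bias and with uniformly bounded variance. For large $i$ with a nonempty shell, split the sample into about $\kappa4^i$ blocks and take medians of the block means. By the inequalities of Chebyshev and Hoeffding, this gives a test of $F_n$ against $\{|F-F_n|>2^{i-1}\rho_n\}$ with both error probabilities at most $Ce^{-\kappa4^i}$. For large $i_0$, none of the tests with $i\ge i_0$ rejects, with probability near 1. Restricted to that event, $\int_EL\,d\Pi_c$ has expectation at most $Ce^{-\kappa4^i}\Pi_c(E)$ for every $E$ in the $i$th shell. For $i<i_0$ the same bound holds, with a larger $C$, because $L(F)$ has expectation 1. The upper bounds of Step 2 therefore hold in expectation, and Markov's inequality finishes the proof. □

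PROOF OF THEOREM 4. Moments are now taken about 0. Let $U$ be a small closed ball about $m(F_0)$ in the hyperplane $m_0=1$, and let $e(x)=(1,x,\dots,x^l)$. A draw from $\mathscr D(cH+\delta_x)$ has the form $v\delta_x+(1-v)F$, with $v\sim\mathrm{Beta}(1,c)$ independent of $F\sim\Pi_c$. By homogeneity, its moments have density
$$p_x(m)=c\int_0^1p\big(m-ve(x)\big)\,dv.\tag{11}$$
The Gauss nodes of $F_0$ lie in $(0,1)$. So Theorem 2 gives $p\asymp1$ near $m(F_0)$; for even $l$, the lower bound follows by integrating (5) over the next moment. Small values of $v$ in (11) then give $p_x(m)\ge\kappa$. Here and below, bounds are uniform in $m\in U$ and $x\in[0,1]$.

Let $r=\lfloor l/2\rfloor+1$ and $s=m-ve(x)$. With $e_r(x)=(1,\dots,x^{r-1})^{\top}$, the matrix determinant lemma gives
$$D_r(s)=tD_r(m),\qquad t=1-vK(x),\qquad K(x)=e_r(x)^{\top}M_r(m)^{-1}e_r(x)\asymp1 .$$
The set of $(m,x,v)$ for which $s\in\mathscr C_l$ is compact. On it we write $s=m(G)$, and we have $0\le t\le1$.

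*Even $l$.* If $D_{r-1}(s)=0$, then $G+v\delta_x$ has fewer than $r$ atoms, which contradicts $D_r(m)>0$. By compactness, $D_{r-1}(s)\ge\kappa$. Now (4) gives $p(s)\le Ct^{c-1}$, which is integrable. Hence $p_x(m)\asymp1$.

*Odd $l$, upper bound.* Here $r=k$. Let $\sum_iw_i\delta_{\xi_i}$ be the Gauss rule of $m$, and let $d=\min_i|x-\xi_i|$. If $t=0$, then $G$ has fewer than $k$ atoms, so $G+v\delta_x$ is this Gauss rule. Thus $x$ is a node and $G$ consists of the other $k-1$ atoms. By compactness, for $t$ below a small $t_0$, we have $D_{k-1}(s)\ge\kappa$, and $x$ is as close as we please to some node $\xi_j$. For $t\ge t_0$, we use $\omega_k(s)\le1$. In both ranges, (4) gives $p(s)\le Ct^{c-2}$.

We next show that $t\ge\kappa d$, which is clear if $t\ge t_0$. Let $b_i$ be the Lagrange polynomials of the nodes, and put $P(y)=\sum_ib_i(x)b_i(y)/w_i$. Then $P(x)=K(x)=\sum_ib_i(x)^2/w_i$. Since the Gauss rule is exact up to degree $2k-1$,
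$$\int P^2dG=tK(x),$$
$$\int(y-x)P(y)^2\,dG(y)=\sum_i\frac{(\xi_i-x)b_i(x)^2}{w_i}=\frac{\xi_j-x}{w_j}+O(d^2).$$
The second integral is at most the first in absolute value, so $t\ge\kappa d$ when $t<t_0$. By (11),
$$p_x(m)\le C\int_{\kappa d}^1t^{c-2}dt\le C\varphi_c(d).$$

*Odd $l$, lower bound.* As $p_x(m)\ge\kappa$, we may assume that $d=|x-\xi_j|$ is small. Choose $[x_-,x_+]\subset(0,1)$ containing in its interior the nodes of every $m\in U$. Fix $\beta_0>0$ smaller than all their weights. Take $v=w_j-\beta$, with $B_0d\le\beta\le\beta_0$, and take $\varepsilon\le\beta/B_0$, where $B_0$ is a large constant.

Let $q\ne0$ have degree less than $k$, and put $q_i=q(\xi_i)$. The linear functional with moments $s-\varepsilon m(F')$ assigns to $(y-x_-)q(y)^2$ the value
$$\sum_{i\ne j}w_i(\xi_i-x_-)q_i^2+\beta(\xi_j-x_-)q_j^2+O(d+\varepsilon)\sum_iq_i^2 .$$
This is positive if $B_0$ is large enough. The same holds for $(x_+-y)q(y)^2$. Adding the two shows that the Hankel matrix is positive definite, and by (a) the Gauss nodes lie in $[x_-,x_+]$.

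Since $K(x)=1/w_j+O(d)$, we have $D_k(s)\le C\beta$. So (5) gives $p(s)\ge\kappa\beta^{c-2}$. Integration over $\beta$ completes the proof that
$$p_x(m)\asymp\varphi_c\Big(\min_i|x-\xi_i|\Big).\tag{12}$$

*The posterior mean.* By (6), moments outside $U$ contribute at most $Ce^{-\kappa n}$ to each integral in (7), and the denominator has order $\rho_n^l$. For even $l$, the numerator has the same order, which proves (b).

For odd $l$, the nodes and the first $k-1$ weights are bi-Lipschitz coordinates on $U$. Restricting to $A_{\rho_n}$ and using (12) bounds the numerator below by $\kappa\rho_n^l\varphi_c(d(x)+\rho_n)$. For the upper bound, replace the right side of (12) by $\sum_i\varphi_c(|x-\xi_i|)$. It then suffices to show that, for $|z|\le1$,
$$\int_{|z+u|\le1}e^{-\kappa u^2/\rho_n^2}\,\varphi_c(|z+u|)\,du\le C\rho_n\,\varphi_c(|z|+\rho_n).$$
We use the facts that $\varphi_c$ is decreasing, $\varphi_c(t/2)\le C\varphi_c(t)$ and $\int_0^t\varphi_c\le Ct\varphi_c(t)$. If $|z|\le2\rho_n$, split the integral at $|z+u|=\rho_n$; each part is at most $C\rho_n\varphi_c(\rho_n)$. Otherwise split it at $|z+u|=|z|/2$. The outer part is at most $C\rho_n\varphi_c(|z|)$. The inner part is at most $C|z|e^{-\kappa z^2/(4\rho_n^2)}\varphi_c(|z|)\le C\rho_n\varphi_c(|z|)$. This proves (a). □
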